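\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wT}{\widehat T}

\begin{document}
\title{A Quasi-Newton Method with the Optimal Global Superlinear Rate for Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the Bellman equation of a discounted Markov decision process (MDP) with $n$ states and arbitrary compact action sets can be solved to high accuracy. We construct a randomized quasi-Newton method that uses only values of the Bellman operator and $O(n^2)$ amortized arithmetic operations per evaluation. With high probability and from any initial vector, $k$ evaluations multiply the residual by at most $(A\log^2k/k)^{k/2}$, where $A$ is polynomial in $n$ and the effective horizon. No action gap, smoothness, or unique optimal policy is assumed, and turn-based stochastic games are covered. We prove that the exponent $1/2$ is optimal for every $n\ge5$. If each evaluation also reveals the transition matrix of a greedy policy, the optimal exponent is $1$, and a randomized policy iteration attains it. At high accuracy, a Newton step is therefore worth two Bellman evaluations, regardless of $n$. Randomization is necessary: the optimal deterministic exponent is $\Theta(1/n)$ in both models, and deterministic methods need exponentially many queries before they can beat a fixed linear rate.
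\end{abstract}

\section{Introduction}
The optimal value vector of a discounted Markov decision process (MDP) is the fixed point of its Bellman operator $T$ \citep{Puterman1994}. Value iteration (VI) only evaluates $T$, and it converges linearly with the discount factor $\gamma$ as its rate. Policy iteration (PI) also uses the transition matrix of a greedy policy, and it is Newton's method for the equation $v=Tv$ \citep{PB1979}.

Quasi-Newton methods aim at the speed of PI with the information of VI; see the review of \citet[Section~5]{GC2021}. Stabilized Anderson acceleration converges globally, without a known rate \citep{ZOB2020}. Quasi-policy iteration with secant constraints converges locally superlinearly on finite MDPs \citep{KE2026}. Most relevant here is the line-search quasi-Newton (LSQN) method of \citet{ZMY2026}, which is globally linearly and locally superlinearly convergent even when the optimal policy is not unique. Its inner learning procedure may take $n$ queries per step, although far fewer are observed in experiments.

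These guarantees say little about the main part of a run. The superlinear phase of LSQN is proved to start once all near-greedy actions are optimal. That time depends on the action gap, and one exact policy evaluation would then already solve the problem. For compact action sets, PI converges superlinearly \citep{BMZ2009}, but the classical explicit orders require a regular greedy policy \citep{PB1979}. The strongly polynomial bounds for fixed $\gamma$ grow with the number of actions \citep{Ye2011,HMZ2013}. The standard bounds that do not depend on the action sets grow at least linearly in $\log(1/\varepsilon)$ at accuracy $\varepsilon$, whether they come from VI, cutting planes \citep{Vaidya1996}, or algorithms for general $\ell_\infty$-contractions \citep{CLY2024}. On the negative side, methods that stay in the span of their past evaluations cannot improve on $\gamma^k$ for $k<n$ \citep{GG2023}, which leaves the high-accuracy regime open. We therefore ask two questions: \textit{What is the best global rate that can be guaranteed from $n$ and $\gamma$ alone? And how many evaluations of $T$ does it take to replace a Newton step?}

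In this paper, we answer both questions. The best worst-case error after $k$ queries is $k^{-\alpha k}$ to leading order in the exponent, with $\alpha$ as in Table~\ref{tab}. The exponent $1/2$ is attained by an offset quasi-Newton (OQN) method, and the exponent $1$ by an offset policy iteration (OPI). For any $\lambda\in(0,1/2]$, OQN reduces the residual by the factor $\lambda$ per evaluation of $T$, apart from an \emph{additive} overhead of $\widetilde O(\mathrm{poly}(n,1/(1-\gamma))\lambda^{-2})$ evaluations that does not depend on the target accuracy. In particular, the $n$ queries needed to learn a Jacobian do not enter the exponent.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Values of $T$ & Values and greedy transition matrix\\
\midrule
Randomized methods & $1/2$ & $1$\\
Deterministic methods & $\Theta(1/n)$ & $\Theta(1/n)$\\
\bottomrule
\end{tabular}
\caption{Optimal exponent $\alpha$ for fixed $n\ge5$ and $\gamma$ (Theorem~\ref{thm:complexity}).}\label{tab}
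\end{table}

The method never queries its current estimate of the solution, where $T$ may have many kinks. It approaches the solution along a ray in a random direction. Convexity makes $T$ nearly affine around most rays. It also makes the rescaled operators monotone in the scale, so a single inverse model remains valid over many scales. The lower bound for value queries is the most delicate part. It uses a random convex operator whose small bumps hide the fixed point from exact function values.

The closest earlier result is that of \citet{WCX2026}, who show that the deterministic minimax error for a \emph{scalar} concave equation with first-order queries is $\exp(-k\log k+O(k))$. Their proof also relies on monotone difference quotients and on spreading a slope budget over $k$ scales. Our results show that in dimension $n$ their exponent survives only through randomization, and that it is halved without derivatives. Rates of the form $(C/k)^{k/2}$ are known for classical quasi-Newton updates on smooth problems \citep{RN2022,LYZ2021}. Superlinear results for nonsmooth systems typically use composite structure \citep{PQS1998} or up to $n$ oracle calls per step \citep{CD2022}. Reusing a Jacobian goes back to \citet{Shamanskii1967}, and the near-linearity of a convex function on a small random box was exploited by \citet{LSV2018}. An exponential cost of determinism was recently proved for a different problem, nonsmooth stationarity, by \citet{Kornowski2026}.

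Section~\ref{sec:method} describes the query models and the method. Section~\ref{sec:global} proves the global superlinear rates. Sections~\ref{sec:det} and~\ref{sec:rand} prove the deterministic and randomized lower bounds, and Section~\ref{sec:cost} derives the query complexity. The appendix verifies the properties of the random instance.

\section{Offset Quasi-Newton Method}\label{sec:method}
In this section, we fix the query models, introduce a measure of how far the residual is from being affine around a ray, and state the algorithm. We write $\norm\cdot$ for the $\ell_\infty$ norm and its induced matrix norm, $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\one$ for the all-ones vector. We set $\kappa=1/(1-\gamma)$, where $0<\gamma<1$. Logarithms are natural and arithmetic is exact.

\subsection{Bellman Residual and Query Models}
Each state $i\in\{1,\dots,n\}$ has a nonempty compact set of actions. We identify an action $a$ with its reward $r_i^a$ and its stochastic row $P_i^a$. The Bellman operator and the residual are
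\[
 (Tv)_i=\max_a\,(r_i^a+\gamma P_i^av),\qquad F(v)=v-Tv .
\]
A \emph{value query} at $v$ returns $Tv$. A \emph{policy query} also returns $J_v=I-\gamma P_\pi$ for a policy $\pi$ that is greedy at $v$. Ties are broken by a fixed rule that depends only on the set of greedy actions. One step of PI, $v\mapsto v-J_v^{-1}F(v)$, costs one policy query. A method knows $n$ and $\gamma$ and accesses the MDP only through queries.

Our upper bounds hold for a larger class. Call $T:\R^n\to\R^n$ \emph{admissible} if it is a $\gamma$-contraction in $\norm\cdot$ and each component $T_i$ is convex or concave. This includes regularized MDPs and turn-based stochastic games. In this case, the $i$-th row of $I-J_v$ is a subgradient or a supergradient of $T_i$ at $v$, respectively, and so has $\ell_1$ norm at most $\gamma$. If $v^*$ is the fixed point, the contraction property gives
\begin{equation}\label{eq:basic}
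 \norm{v-v^*}\le\kappa\norm{F(v)},\qquad
 \norm{F(v)-F(w)}\le2\norm{v-w},\qquad
 \norm{J_v^{-1}}\le\kappa .
\end{equation}

\subsection{Rescaled Residuals and Flatness}
Choose signs $\sigma_i$ such that $\sigma_iT_i$ is convex. For a scale $t>0$, define
\[
 F_t(x)=\frac{F(v^*+tx)}t,\qquad
 f_{t,i}(x)=\sigma_i\frac{T_i(v^*+tx)-T_i(v^*)}t,\qquad
 \phi_t=\sum_{i=1}^nf_{t,i}.
\]
Then $(F_t(x))_i=x_i-\sigma_if_{t,i}(x)$. Each $f_{t,i}$ is convex and $\gamma$-Lipschitz and vanishes at $0$. As a difference quotient of a convex function, $f_{t,i}(x)$ is \emph{nondecreasing in $t$}. These objects appear only in the analysis.

Given a target rate $\lambda\in(0,1/2]$, set
\begin{equation}\label{eq:param}
 m=\lceil64\kappa n^2/\lambda\rceil,\quad h=1/m,\quad \rho=h/n,\quad
 \delta=8nh^2,\quad \ell=\lceil3\kappa\log m\rceil .
\end{equation}
These choices ensure $8\kappa\delta\le\lambda\rho$. Directions are taken from the grid $\U=\{h,2h,\dots,mh\}^n$. For $u\in\U$ and $0<s\le t$, let
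\begin{equation}\label{eq:omega}
 \omega(u;s,t)=\frac1n\sum_{j=1}^n\bigl[\phi_t(u+he_j)+\phi_t(u-he_j)-2\phi_s(u)\bigr].
\end{equation}
This quantity is nonnegative, and it can only increase when the interval $[s,t]$ is enlarged. It measures both the curvature at $u$ and the drift between the two scales.

\begin{lemma}\label{lem:mean}
Let $u$ be uniform on $\U$, and put $\bar\phi(t)=\E\,\phi_t(u)$. Then $\bar\phi$ is nondecreasing, $|\bar\phi|<n$, and
$\E\,\omega(u;s,t)\le2nh^2+2(\bar\phi(t)-\bar\phi(s))$.
\end{lemma}
\begin{proof}
The first two claims follow from the properties of $f_{t,i}$. The sum of $\phi_t(u+he_j)+\phi_t(u-he_j)-2\phi_t(u)$ over the $m$ values of $u_j$ telescopes to two first differences. Each has absolute value at most $nh$, so the mean is at most $2nh/m=2nh^2$. Adding the mean of $2(\phi_t(u)-\phi_s(u))$ gives the last claim.
\end{proof}

\subsection{Inner Learning and Offset Steps}
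Algorithm~\ref{alg:oqn} keeps an iterate $v$, a scale $t$ with $\norm{F(v)}\le4t$, and an estimate $z$ of $v^*$. It runs in \emph{phases}. A phase first recenters $z$ by VI and draws a direction $u$. It then learns, from $n+1$ values, the residual $tb$ at the offset point $z+tu$ and an inverse model $H$ that satisfies $n$ secant conditions there. Every later query of the phase is a \emph{trial} at a smaller scale, and its deviation from the predicted residual corrects $z$. We write $v_k$ for the vector $v$ stored after $k$ queries.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Offset Quasi-Newton (OQN)}\label{alg:oqn}
\KwIn{Initial vector $v_0$, target rate $\lambda\in(0,1/2]$, parameters \eqref{eq:param}.}
Set $v=v_0$ and $t=\norm{F(v_0)}/4$. If $t=0$, return $v$.\;
\For{each phase}{
 Set $z=T^\ell v$ and draw $u$ uniformly from $\U$.\;
 Set $b=F(z+tu)/t$ and $Be_j=\bigl(F(z+tu+the_j)-tb\bigr)/(th)$ for $j=1,\dots,n$.\;
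 Set $H=B^{-1}$, or $H=I$ if $B$ is singular.\;
 \While{the trial point $x=z+\lambda tu$ satisfies $\norm{F(x)}\le4\lambda t$}{
  Accept it: set $v=x$ and $t\leftarrow\lambda t$.\;
  Set $z\leftarrow z-H\bigl(F(x)-tb\bigr)$.\;
 }
}
\end{algorithm}

The deterministic variant, \emph{cyclic OQN}, lets successive phases run cyclically through $\U$.

\section{Global Superlinear Convergence}\label{sec:global}
In this section, $T$ is any admissible operator. We first show that a small value of $\omega$ keeps a phase alive, and we use this to bound the total number of phases. We then treat policy queries. Finally, we let $\lambda$ decrease during the run.

\subsection{Value Queries}
\begin{lemma}\label{lem:affine}
Suppose $\omega(u;s,t)\le\delta$, and define $B^0$ by $B^0e_j=(F_t(u+he_j)-F_t(u))/h$. There is a matrix $J$ with $\norm{J^{-1}}\le\kappa$ and $\norm{B^0-J}\le\delta/\rho$ such that
\begin{equation}\label{eq:affine}
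 \norm{F_\tau(u+w)-F_t(u)-Jw}\le\delta
 \qquad\text{for all }\tau\in[s,t]\text{ and }\norm w\le\rho .
\end{equation}
\end{lemma}
\begin{proof}
Choose $g_i\in\partial f_{t,i}(u)$, and let $J$ have rows $(e_i-\sigma_ig_i)^\top$. Then $\norm{J^{-1}}\le\kappa$. Fix $i$ and drop this index. The remainder $R(w)=f_t(u+w)-f_t(u)-g^\top w$ is convex and nonnegative, and $R(0)=0$. Put
\[
 c=\frac1n\sum_j\bigl[R(he_j)+R(-he_j)\bigr],\qquad d=f_t(u)-f_s(u)\ge0 .
\]
The sum of $c+2d$ over all components is $\omega(u;s,t)$, so $c+2d\le\delta$. Row $i$ of $B^0-J$ has $\ell_1$ norm $\sum_jR(he_j)/h\le nc/h\le\delta/\rho$.

If $\norm w\le h/n$, convexity gives $R(w)\le\frac1n\sum_jR(nw_je_j)\le c$. Monotonicity in the scale then gives
$f_\tau(u+w)\le f_t(u+w)\le f_t(u)+g^\top w+c$. For the reverse inequality, convexity and monotonicity give
\[
 f_\tau(u+w)\ge2f_\tau(u)-f_\tau(u-w)\ge2f_s(u)-f_t(u-w)\ge f_t(u)+g^\top w-c-2d .
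\]
These two bounds prove \eqref{eq:affine}.
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose a phase starts at scale $t$ with direction $u$, and $\omega(u;s,t)\le\delta$. Then the phase does not end while its current scale is at least $s$.
\end{lemma}
\begin{proof}
\emph{Accuracy of the model.} By \eqref{eq:basic} and $\gamma^\ell\le m^{-3}$, recentering gives $\norm{z-v^*}\le4\kappa t/m^3\le\delta t/4$. Hence each value of $F_t$ used for $b$ and $B$ differs by at most $\delta/2$ from the value obtained with $z=v^*$. With $J$ from Lemma~\ref{lem:affine}, it follows that
\[
 \norm{b-F_t(u)}\le\delta/2,\qquad
 \norm{B-J}\le n\delta/h+\delta/\rho=2\delta/\rho\le1/(8\kappa).
\]
Thus $B$ is invertible and $\norm H\le2\kappa$.

\emph{Induction over trials.} We claim that $\norm{z-v^*}\le\rho\tau$ before every trial at a scale $\tau\ge\lambda s$. This holds for the first trial, where $\tau=\lambda t$, because $\delta\le\lambda\rho$. A trial $x=z+\tau u$ with this property is accepted, since $\norm{F(x)}\le2(1+\rho)\tau\le4\tau$. Suppose also that $\tau\ge s$, and put $w=(z-v^*)/\tau$. The updated estimate $z^+$ satisfies
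\[
 \frac{z^+-v^*}\tau=w-H\bigl(F_\tau(u+w)-b\bigr)
 =H\Bigl[(B-J)w-\bigl(F_\tau(u+w)-F_t(u)-Jw\bigr)+\bigl(b-F_t(u)\bigr)\Bigr].
\]
The right-hand side has norm at most $2\kappa(2\delta+\delta+\delta/2)\le\lambda\rho$. This is the claim for the next trial.
\end{proof}

\begin{theorem}\label{thm:oqn}
For every admissible $T$ and every $v_0$, with probability at least $1-e^{-m^2}$, OQN satisfies
\begin{equation}\label{eq:linear}
 \norm{F(v_k)}\le\lambda^{k-W}\norm{F(v_0)}\qquad\text{for all }k\ge0,
\end{equation}
where $W=1+8m^2(\ell+n+2)$. Cyclic OQN always satisfies \eqref{eq:linear} with $W=1+2m^{n+2}(\ell+n+2)$.
\end{theorem}
\begin{proof}
After $a$ accepted trials, $\norm{F(v)}\le\lambda^a\norm{F(v_0)}$. Each phase makes at most $\ell+n+2$ queries that are not accepted trials. It therefore suffices to bound the number of phases.

All scales lie in the sequence $t_j=\lambda^j\norm{F(v_0)}/4$. Group them into \emph{bands} according to the value of
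$\lfloor(\bar\phi(t_0)-\bar\phi(t_j))/(nh^2)\rfloor$.
By Lemma~\ref{lem:mean}, there are at most $2m^2$ bands, each consisting of consecutive scales. Call $u$ \emph{good} for a band if $\omega(u;s,t)\le\delta$ for all $s\le t$ in that band. By Lemma~\ref{lem:mean} and monotone convergence, the supremum of $\omega(u;s,t)$ over such pairs has mean at most $4nh^2=\delta/2$. By Markov's inequality, at least half of $\U$ is good for each band.

Call a phase good if its direction is good for the band in which it starts. By Lemma~\ref{lem:phase}, a good phase either never ends or ends in a later band. Hence there are at most $2m^2$ good phases. In OQN, each phase is good with probability at least $1/2$ given the past. If $P=8m^2$ phases occur, at most $P/4$ of them are good. By the Azuma--Hoeffding inequality, this has probability at most $e^{-P/8}=e^{-m^2}$. In cyclic OQN, any $m^n$ consecutive phases use all directions, so at most $m^n$ phases start in each band.
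\end{proof}

\subsection{Policy Queries}
With policy queries no learning is needed, and a new offset can be drawn at every step. In Algorithm~\ref{alg:opi}, the estimate $z$ is the value vector of the policy that is greedy at the offset point.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Offset Policy Iteration (OPI)}\label{alg:opi}
\KwIn{Initial vector $v_0$, target rate $\lambda\in(0,1/2]$, and $\ell'=\lceil\kappa\log(4n\kappa/\lambda)\rceil$.}
Set $v=v_0$ and $t=\norm{F(v_0)}/4$. If $t=0$, return $v$.\;
\For{each phase}{
 Set $z=T^{\ell'}v$.\;
 \While{$x=z+\lambda tu$, with a fresh uniform $u\in[-1,1]^n$, satisfies $\norm{F(x)}\le4\lambda t$}{
  Set $v=x$, $t\leftarrow\lambda t$, and $z=x-J_x^{-1}F(x)$.\;
 }
}
\end{algorithm}

\begin{theorem}\label{thm:opi}
Let $\mu=22\kappa n^2/\lambda$. For every admissible $T$ and every $v_0$, with probability at least $1-e^{-\mu}$, OPI satisfies \eqref{eq:linear} with $W=1+(3\mu+1)(\ell'+1)$.
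\end{theorem}
\begin{proof}
Call a trial $x=z+\tau u$ \emph{centered} if $\norm{z-v^*}\le\tau/n$. A centered trial is accepted, so there is at most one at each scale. Call it a \emph{miss} if the next trial is not centered. The first trial of each phase is centered, so a phase can end only after a miss. It suffices to show that the number $M$ of misses is below $3\mu$.

Consider a centered trial, and put $y=(x-v^*)/\tau$. The updated estimate satisfies
$J_x(z^+-v^*)=\tau(J_xy-F_\tau(y))$. Up to sign, the $i$-th entry of $J_xy-F_\tau(y)$ is $g^\top y-f_{\tau,i}(y)$ for some $g\in\partial f_{\tau,i}(y)$. The subgradient inequalities at $0$ and at $2y$ give
\[
 0\le g^\top y-f_{\tau,i}(y)\le f_{\tau,i}(2y)-2f_{\tau,i}(y)=2\bigl(f_{2\tau,i}(y)-f_{\tau,i}(y)\bigr).
\]
Hence $\norm{z^+-v^*}\le2\kappa\tau(\phi_{2\tau}(y)-\phi_\tau(y))$.

Let $\widetilde\phi(t)$ be the mean of $\phi_t$ over the cube $[-1-1/n,1+1/n]^n$. It is nondecreasing, and $|\widetilde\phi|\le2n$. Given the past, the density of $y$ is at most $(1+1/n)^n\le e$ times the uniform density on this cube. By Markov's inequality, the conditional probability of a miss is at most
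\[
 p_\tau=2e\kappa n\bigl(\widetilde\phi(2\tau)-\widetilde\phi(\tau)\bigr)/\lambda .
\]
Since $\lambda\le1/2$, the intervals $(\tau,2\tau)$ for different scales are disjoint, so $\sum_\tau p_\tau\le8e\kappa n^2/\lambda\le\mu$. Successive conditioning gives $\E\,2^M\le\prod_\tau(1+p_\tau)\le e^\mu$. Therefore $\Pr(M\ge3\mu)\le(e/8)^\mu\le e^{-\mu}$.
\end{proof}

\subsection{Decreasing the Target Rate}
In Theorems~\ref{thm:oqn} and~\ref{thm:opi}, the overhead satisfies $W\le A\lambda^{-p}\log(A/\lambda)$ with $A\ge2$. For an absolute constant $C_0$, we may take
\[
\begin{array}{lll}
 \text{OQN:}& p=2,& A=C_0n^4\kappa^2(n+\kappa),\\
 \text{OPI:}& p=1,& A=C_0n^2\kappa^2,\\
 \text{cyclic OQN:}& p=n+2,& A=C_0(65\kappa n^2)^{n+2}(n+\kappa).
\end{array}
\]
The \emph{restarted} version of each method runs in epochs $j=1,2,\dots$ of $2^j$ queries, each starting from the last iterate. Epoch $j$ uses the target rate $\lambda_j=(2Aj^2/2^j)^{1/p}$ if $\lambda_j\le1/2$, and it runs VI otherwise.

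\begin{theorem}\label{thm:super}
There is an absolute constant $C$ such that, for every admissible $T$ and every $v_0$, each restarted method satisfies
\[
 \norm{F(v_k)}\le C^k\Bigl(\frac{A\log^2k}k\Bigr)^{k/p}\norm{F(v_0)}\qquad\text{for all }k\ge2 .
\]
This holds with probability at least $1-10^{-8}$ for OQN and OPI, and always for cyclic OQN.
\end{theorem}
\begin{proof}
Let $K=2^j$. If $\lambda_j\le1/2$, then $A\le K$ and $1/\lambda_j\le K$. Hence $W\le K/j$ and $\lambda_j^{-W}\le2^K$. When \eqref{eq:linear} holds in epoch $j$, its first $i\le K$ queries thus multiply the residual by at most $2^K\lambda_j^i$. If $\lambda_j>1/2$, the same bound holds because VI does not increase the residual.

Suppose the $k$-th query lies in epoch $J$, so that $k/2\le2^J\le2k$. Since $\lambda_j\le2^{J-j}\lambda_J$ for $j\le J$, the total factor is at most
\[
 \lambda_J^k\prod_{j\le J}2^{(1+J-j)2^j}\le\lambda_J^k\,2^{4\cdot2^J}\le(256\lambda_J)^k .
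\]
Moreover, $\lambda_J^p\le4A\log_2^2(2k)/k$, which gives the stated bound.

For OQN and OPI, an epoch with $\lambda_j\le1/2$ fails with probability at most $e^{-10/\lambda_j}$. Such epochs have $j\ge4$, where $\lambda_j/\lambda_{j+1}\ge1.1$. The total failure probability is at most $\sum_{i\ge0}\exp(-20\cdot1.1^i)<10^{-8}$.
\end{proof}

\section{A Lower Bound for Deterministic Methods}\label{sec:det}
In this section, we show that no deterministic method has an exponent above $2/(n-1)$. Both this section and the next construct convex maps, which the following lemma turns into MDPs.

\begin{lemma}\label{lem:embed}
Let $n>d$. Suppose each component of $\wT:\R^d\to\R^d$ is the maximum of a compact family of affine functions with gradients in $[0,\gamma/d]^d$, and that $\wT x^*=x^*$ with $\norm{x^*}\le1/2$. Then there is an $n$-state MDP with $v^*=(x^*,0)$ and $\norm{T0}\le1$ whose actions in the first $d$ states are these affine functions. Each query to it can be answered by one query of the same type to $\wT$.
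\end{lemma}
\begin{proof}
States $d+1,\dots,n$ are absorbing with reward $0$. The function $r+g^\top x$ becomes an action with reward $r$ that moves to state $j\le d$ with probability $g_j/\gamma$, and to state $n$ otherwise. For $i\le d$, we get $(Tv)_i=\wT_i\bigl((v_1,\dots,v_d)-v_n\one\bigr)+\gamma v_n$. Finally, $\norm{T0}\le2\norm{v^*}$ by \eqref{eq:basic}.
\end{proof}

\begin{theorem}\label{thm:det}
Let $n\ge2$ and $k\ge1$. For every deterministic method with $k$ policy queries, there is an MDP with $n$ states, at most $k+1$ actions per state, and $\norm{T0}\le1$, on which the output $\hat v$ satisfies
\[
 \norm{\hat v-v^*}\ge\tfrac12(\gamma/360)^k\,k^{-2k/(n-1)} .
\]
\end{theorem}
\begin{proof}
Put $d=n-1$ and $\theta=k^{-2/d}/18$. A Euclidean ball of radius $\sqrt{d\theta}$ has volume at most $(2\pi e\theta)^{d/2}<1/k$. We can therefore choose greedily a set $S\subset[0,1]^d$ of $k+1$ points with $|s-s'|^2\ge d\theta$ for $s\ne s'$. For $x\in\R^d$ and $s\in S$, the affine map
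\[
 A_{x,s}(q)=x+\frac\gamma d\langle s,q-x\rangle\one
\]
has fixed point $x$. Inequalities between vectors are componentwise.

\emph{The invariant.} After queries $q_1,\dots,q_j$, the adversary holds affine maps $M_1,\dots,M_j$, a center $x$, a radius $\varrho$, and a set of unused points of $S$. Initially $x=0$ and $\varrho=1/2$. For every $x'$ with $\norm{x'-x}\le\varrho$, every unused $s'$, and every $i\le j$, it maintains
\begin{equation}\label{eq:inv}
 M_i(x')\le x',\qquad A_{x',s'}(q_i)<M_i(q_i).
\end{equation}
The query $q_i$ is answered according to $\max(M_1,\dots,M_i)$.

\emph{Answering a query $q$.} Choose an unused $s$ that maximizes $\langle s,q-x\rangle+\frac\varrho4|s|^2$, and put $\bar x=x-\frac\varrho2s$. For every other unused $s'$,
\[
 \langle s-s',q-\bar x\rangle\ge\frac\varrho4\bigl(|s'|^2-|s|^2\bigr)+\frac\varrho2\langle s-s',s\rangle
 =\frac\varrho4|s-s'|^2\ge\frac{\varrho d\theta}4 .
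\]
With $\bar\varrho=\gamma\theta\varrho/20$, this says that $A_{\bar x,s'}(q)\le A_{\bar x,s}(q)-5\bar\varrho\one$. The adversary sets $M_{j+1}=A_{\bar x,s}-2\bar\varrho\one$, marks $s$ as used, and replaces $(x,\varrho)$ by $(\bar x,\bar\varrho)$.

The new ball lies in the old one, so \eqref{eq:inv} persists for $i\le j$. For $\norm{x'-\bar x}\le\bar\varrho$, we also have
\[
 M_{j+1}(x')\le\bar x-\bar\varrho\one\le x',\qquad
 A_{x',s'}(q)\le A_{\bar x,s'}(q)+2\bar\varrho\one<M_{j+1}(q).
\]
Thus \eqref{eq:inv} holds for $i=j+1$. Moreover, $M_{j+1}(q_i)<A_{\bar x,s}(q_i)<M_i(q_i)$ for $i\le j$, so no earlier answer changes.

\emph{Two consistent instances.} After $k$ queries, one point $s$ is unused. By \eqref{eq:inv}, for both choices $x'=x\pm\varrho\one$, the map $\wT=\max(M_1,\dots,M_k,A_{x',s})$ reproduces all answers and has fixed point $x'$. The output is at distance at least $\varrho=\frac12(\gamma\theta/20)^k$ from one of these two points. Lemma~\ref{lem:embed} completes the proof.
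\end{proof}

\begin{remark}
For every $k\le2^{n-1}$, the bound is at least $\frac12(\gamma/1440)^k$. In contrast, OQN beats any fixed linear rate after $\mathrm{poly}(n,\kappa)$ value queries. Theorem~\ref{thm:det} applies to PI, to modified and inexact PI, and to deterministic Broyden and Anderson schemes with any safeguard based on queries. It does not apply to methods that inspect non-greedy actions, such as LSQN.
\end{remark}

\section{A Lower Bound for Randomized Methods}\label{sec:rand}
In this section, we prove that the exponents of OQN and OPI are optimal. As in classical lower bounds \citep{NY1983}, the fixed point is a sum of digits at geometrically decreasing scales. We show that a policy query uncovers about two digits, whereas a value query uncovers only about one.

\subsection{The Random Instance}
We work in $\R^4$. Throughout this section and the appendix, $C$ denotes constants that depend only on $\gamma$, and $k$ is sufficiently large in terms of $\gamma$. The letters $\delta,\lambda,\rho$ are redefined. Set
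\[
 L=\log k,\quad N=3k,\quad\delta=\frac1{NL},\quad\lambda=\frac{\sqrt\delta}{L^4},\quad
 R_j=\frac{\lambda^jL}\delta=\frac{\lambda^{j-2}}{L^7}.
\]
Note that $\lambda\ge1/k$ and $R_{j+1}\ge\lambda^j$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\emph{Digits.} Let $\zeta_1,\dots,\zeta_N$ be independent and uniform in the Euclidean unit ball. Put $x_j=\sum_{i\le j}\lambda^i\zeta_i$, with $x_0=0$, and $x^*=x_N$. Define
\[
 \Psi(x)=x-\sum_{j=1}^N\lambda^j\zeta_j\,\chi\bigl(|x-x_{j-1}|/R_j\bigr).
\]
Thus $\Psi(x)$ is $x-x^*$, with $x^*$ rounded to a precision that depends on its distance from $x$.

\emph{Bumps.} Write $\bar y=y/|y|$. A bump is indexed by $\beta=(r,c,s)$, where $r\in[\sqrt\delta,1]$ is a power of $2$, $c\in\mathbb Z^4$ has $|c|\le5/r$, and $s\in\mathbb Z$ has $|s|\le2/r^2$. It is the function
\[
 b_\beta(y)=r^2|y|\;\chi\bigl(|\bar y/r-c|/2\bigr)\;\chi\bigl(\delta r^{-2}\log|y|-s\bigr),\qquad b_\beta(0)=0 .
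\]
It has angular width of order $r$ and extends over a range of order $r^2/\delta$ in $\log|y|$. Let the coefficients $\xi_\beta$ be uniform in $[-1,1]^4$, independent of each other and of the digits.

\emph{The operator.} Fix a smooth nondecreasing $\psi:\R\to[0,1]$ with $\psi'>0$ on $[-4,4]$ and $\psi'=0$ outside $[-5,5]$. Let $g(0)=0$ and $g'(t)=1+\psi(\delta\log t)$. Define
\begin{equation}\label{eq:instance}
 \varphi(y)=g(|y|)\one+L^{-2}\sum_\beta b_\beta(y)\xi_\beta,\qquad
 \wT x=x-\Psi(x)+\frac\gamma8\one\one^\top\Psi(x)+\frac\gamma{100}\varphi(\Psi(x)).
\end{equation}
We say that $q$ is \emph{resolved at level $j$} if $|q-x_j|>2R_{j+1}$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:instance}
The following hold for all values of the digits and coefficients, and for $1\le j\le N-2$.
\begin{enumerate}
\item[(a)] If $q$ is resolved at level $j$, then $\zeta_1,\dots,\zeta_j$ determine $\Psi$ near $q$, and $|\Psi(q)|\ge\lambda^j$.
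\item[(b)] If $|q-x_j|\ge\lambda^j/L$, then $q$ is resolved at level $j+1$. If also $|q-x_{j-1}|\le4R_{j+1}$, then
$\Psi(q)=q-x_j-\lambda^{j+1}\zeta_{j+1}\chi(|q-x_j|/R_{j+1})$.
\item[(c)] Each component of $\varphi$ is $3$-Lipschitz in the Euclidean norm. The map $\wT$ is smooth outside $x^*$ and satisfies the hypotheses of Lemma~\ref{lem:embed} with $d=4$.
\end{enumerate}
\end{lemma}

\subsection{Information Revealed by a Query}
Fix a deterministic method. We follow it with an observer who knows all its answers and is given additional information. At \emph{level} $j$, the observer knows $\zeta_1,\dots,\zeta_j$. Each past query has a known \emph{anchor} $y'\ne0$. A bump is \emph{touched} if it is not identically zero on the ball $\{y:|y-y'|\le\sqrt\delta|y'|\}$ for some anchor $y'$. After each query, with $j$ the current level, we maintain three properties.
\begin{enumerate}
\item[(I1)] The coefficients of touched bumps are functions of the observer's knowledge and $\zeta_{j+1}$.
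\item[(I2)] Given the observer's knowledge, $\zeta_{j+1},\dots,\zeta_N$ and the untouched coefficients are independent and have their original laws.
\item[(I3)] The query raised the level by at least one, and its anchor has $|y'|\ge\lambda^j/L$.
\end{enumerate}
The observer starts at level $0$ with no anchors. It is stopped as soon as its level reaches $N-2$, and it reveals nothing afterwards.

\begin{lemma}\label{lem:reveal}
Let $\nu=1$ for value queries and $\nu=2$ for policy queries. Each query can be processed so that (I1)--(I3) are preserved and the increase $X$ of the level satisfies $\E(X-\nu)_+\le C/L$, conditionally on the past.
\end{lemma}
\begin{proof}
Let $q$ be a query made at level $j-1$. We first reveal $\zeta_j$. By (I1), all touched coefficients are then known.

\emph{Full disclosure.} One way to continue is to reveal further digits until $q$ is resolved at the current level. We then take $\Psi(q)$ as the anchor and reveal the coefficients of all bumps that it touches. By Lemma~\ref{lem:instance}(a), $\wT$ is now known near $q$, which determines the answer to either type of query. Properties (I1)--(I3) are preserved, because we reveal only independent variables selected by known information.

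Each newly revealed digit $\zeta_i$ gives $|q-x_i|<\lambda^i/L$ with conditional probability at most $L^{-4}$. Otherwise, by Lemma~\ref{lem:instance}(b), at most one more digit is needed. Hence $\Pr(X>i+1)\le L^{-4i}$ for $i\ge1$, and $\E(X-2)_+\le2L^{-4}$. This proves the lemma for policy queries. It also shows that, given $\zeta_j$, full disclosure uses at most three further digits in expectation.

\emph{Choice of a masking bump.} Now consider a value query, and let $D=\max\{|q-x_{j-1}|,\lambda^j\}$. If $D>4R_{j+1}$, then $q$ is resolved at level $j$, and full disclosure gives $X=1$. Otherwise, put
\[
 \rho=\lambda^j/D\in[\lambda L^7/4,\,1],
\]
and let $r$ be the power of $2$ with $L^4\lambda\rho\le r^2<4L^4\lambda\rho$. Then $\delta\le r^2\le1$. Note that $D$, $\rho$ and $r$ are known before $\zeta_j$ is revealed.

Put $y_0=q-x_j$, so that $|y_0|\le2D$. The event $|y_0|<D/L$ requires $D<2\lambda^j$, so it has probability at most $(2/L)^4$. Outside this event, $\lambda^N\le|y_0|\le k$, and hence $\bigl|\delta\log|y_0|\bigr|\le1$. Let $c$ be a lattice point nearest to $\bar y_0/r$, and let $s$ be an integer nearest to $\delta r^{-2}\log|y_0|$. These are within distance $1$ and $1/2$, respectively, and $\beta=(r,c,s)$ is a valid index. Call the query \emph{regular} if $|y_0|\ge D/L$ and $\beta$ is untouched.

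\emph{The bump is rarely touched.} If an earlier anchor $y'$ touches $\beta$, the definition of $b_\beta$ and $r\ge\sqrt\delta$ give
\begin{equation}\label{eq:touch}
 |\bar y_0-\bar y'|\le7r,\qquad\bigl|\log(|y'|/|y_0|)\bigr|\le4r^2/\delta .
\end{equation}
By (I3), the anchor of the query made $i$ steps earlier has $|y'|\ge\lambda^{j-i}/L$. Also $|y_0|\le8R_{j+1}\le\lambda^{j-1}/L$. Hence $\log(|y'|/|y_0|)\ge i-1$, and only the last $5r^2/\delta$ anchors can satisfy \eqref{eq:touch}. For each of them, the first condition places $y_0=q-x_{j-1}-\lambda^j\zeta_j$ within $14rD$ of the line $\R y'$. It thus confines $\zeta_j$ to a known tube of radius $14r/\rho$, which has probability at most $C(r/\rho)^3$. The total probability is at most
\[
 \frac{Cr^5}{\delta\rho^3}\le\frac{CL^{10}\lambda^{5/2}}{\delta\rho^{1/2}}\le CL^{13/2}\frac{\lambda^2}\delta=CL^{-3/2}.
\]
Irregular queries are handled by full disclosure. They contribute at most $C/L$ to $\E(X-1)$.

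\emph{Masking the next digit.} For a regular query, take $y_0$ as the anchor, and reveal all coefficients touched by it except $\xi_\beta$. By Lemma~\ref{lem:instance}(b), $y=\Psi(q)$ is a known function of $\zeta_{j+1}$, and
\[
 |y-y_0|\le\lambda^{j+1}\le\lambda\rho L|y_0|\le\min\{\sqrt\delta,\,r^2/L^3\}\,|y_0| .
\]
Consequently, every bump that is nonzero at $y$ is touched by $y_0$, and both cutoff factors of $b_\beta(y)$ equal $1$. By \eqref{eq:instance}, the answer is
\[
 Y=G(y)+a(y)\xi_\beta,\qquad a(y)=\frac{\gamma r^2|y|}{100L^2},
\]
where $G$ is known and $C$-Lipschitz on the ball $|y-y_0|\le\lambda^{j+1}$. Given $\zeta_{j+1}$, the answer is therefore uniform on a cube with center $G(y)$ and half-side $a(y)$. These differ from $G(y_0)$ and $a_0=a(y_0)$ by at most $C\lambda^{j+1}$, whereas $a_0\ge\gamma L\lambda^{j+1}/100$. So for some $\eta\le C/L$, and for every value of $\zeta_{j+1}$, the conditional density of $Y$ satisfies
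\[
 p(Y\mid\zeta_{j+1})\ge\underline p(Y):=
 \begin{cases}
 \bigl(2(1+\eta)a_0\bigr)^{-4},&\norm{Y-G(y_0)}\le(1-\eta)a_0,\\
 0,&\text{otherwise.}
 \end{cases}
\]
The function $\underline p$ has integral at least $1-8\eta$.

As in the splitting technique of \citet{Nummelin1978}, toss a coin that lands heads with probability $\underline p(Y)/p(Y\mid\zeta_{j+1})$, and reveal $Y$ and the coin. On heads, the joint density of $(\zeta_{j+1},Y)$ is proportional to the uniform density times $\underline p(Y)$. Thus $\zeta_{j+1}$ is still uniform given $Y$, and we stay at level $j$. On tails, which has probability at most $8\eta$, we reveal $\zeta_{j+1}$ and move to level $j+1$.

In both cases, $\xi_\beta$ is a function of $Y$ and $\zeta_{j+1}$, which gives (I1). The later digits and the untouched coefficients were not involved, which gives (I2). Property (I3) follows from $|y_0|\ge\lambda^j/L$. Regular queries therefore also contribute at most $C/L$ to $\E(X-1)$.
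\end{proof}

\begin{theorem}\label{thm:rand}
Let $n\ge5$ and $k\ge k_0(\gamma)$. Let $\nu=1$ for value queries and $\nu=2$ for policy queries. For every randomized method with $k$ queries, there is an $n$-state MDP with $\norm{T0}\le1$ on which, with probability at least $3/4$, the output satisfies
\[
 \norm{\hat v-v^*}>\bigl(k\log^{10}k\bigr)^{-\nu k/2}.
\]
\end{theorem}
\begin{proof}
Fix the random seed of the method, and run it on the random MDP given by \eqref{eq:instance} and Lemma~\ref{lem:embed}. By Lemma~\ref{lem:reveal} and Markov's inequality, with probability at least $0.9$ the final level $j$ satisfies $j\le\nu k+Ck/L<N-2$. In that case the observer was not stopped, and it knows $\hat v$.

By (I2), the conditional density of $x^*$ is at most $C\lambda^{-4(j+1)}$. So $\norm{\hat v-v^*}\le\lambda^{j+2}$ has conditional probability at most $C\lambda^4$. With probability at least $3/4$, the error therefore exceeds
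\[
 \lambda^{\nu k+Ck/L+2}\ge e^{-C'k}(3kL^9)^{-\nu k/2}\ge(kL^{10})^{-\nu k/2},
\]
where $C'$ depends only on $\gamma$ and we used $\lambda\ge1/k$. Averaging over the seed and applying Fubini's theorem yields one fixed MDP with this property.
\end{proof}

\begin{remark}
If the method uses a bounded number of random bits, the hard MDP can be taken finite. It suffices to keep one optimal action per state and the actions that are greedy at some query for some seed. This changes neither the answers nor $v^*$.
\end{remark}

\section{Query Complexity and Computational Cost}\label{sec:cost}
Let $Q(\varepsilon)$ be the least number of queries with which a method can achieve $\norm{\hat v-v^*}\le\varepsilon$ with probability at least $1/2$, on every $n$-state MDP with discount factor $\gamma$ and $\norm{T0}\le1$. Subscripts indicate the type of query, and superscripts the type of method.

\begin{theorem}\label{thm:complexity}
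Fix $n\ge5$ and $\gamma\in(0,1)$, and let $\Lambda=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. As $\varepsilon\to0$,
\begin{gather*}
 Q^{\rm rand}_{\rm value}=(2+o(1))\Lambda,\qquad Q^{\rm rand}_{\rm policy}=(1+o(1))\Lambda,\\
 \Bigl(\frac{n-1}2-o(1)\Bigr)\Lambda\le Q^{\rm det}_{\rm policy}\le Q^{\rm det}_{\rm value}\le(n+2+o(1))\Lambda .
\end{gather*}
\end{theorem}
\begin{proof}
An error of $k^{-(\alpha+o(1))k}$ reaches $\varepsilon$ at $k=(1/\alpha+o(1))\Lambda$. The upper bounds follow from Theorem~\ref{thm:super} with $v_0=0$ and \eqref{eq:basic}. The lower bounds follow from Theorems~\ref{thm:det} and~\ref{thm:rand}.
\end{proof}

\textit{Arithmetic cost.} A trial of OQN costs $O(n^2)$ operations besides the evaluation of $T$. The $O(n^3)$ inversion in a phase follows $n+1$ learning queries, so the amortized cost is $O(n^2)$ per query. OPI solves one linear system per accepted trial, as PI does per iteration.

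\textit{Range of the results.} For any fixed $\lambda$, Theorem~\ref{thm:oqn} reduces the residual by a factor $\varepsilon$ within $W+\lceil\log(1/\varepsilon)/\log(1/\lambda)\rceil$ evaluations. The number of states and the horizon enter only through $W$. However, $W$ is a polynomial of high degree that we have not optimized, so this improves on VI only at very high accuracy. The lower bounds use action sets that grow with $k$ or are infinite. This is unavoidable, since PI terminates on every finite MDP.

\section{Conclusion}
This paper determines the optimal global rate for solving discounted Bellman equations with arbitrary action sets. A randomized quasi-Newton method attains the exponent $1/2$ from Bellman values alone, greedy transition matrices raise the exponent to $1$, and deterministic methods lose a factor of order $n$. It remains open whether the overhead can be made polylogarithmic in the horizon while keeping these exponents, and what the exact deterministic constants are.

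\appendix
\section{Properties of the Random Instance}\label{app}
This appendix proves Lemma~\ref{lem:instance}. The letter $c_0$ denotes positive absolute constants.

\paragraph{The map $\Psi$.}
Since $2R_{j+1}+\lambda^j<R_j$, the ball $\{|x-x_j|\le2R_{j+1}\}$ lies inside $\{|x-x_{j-1}|<R_j\}$. Hence the annuli $\mathcal A_j=\{R_j\le|x-x_{j-1}|\le2R_j\}$ are disjoint and nested. Between $\mathcal A_j$ and $\mathcal A_{j+1}$, we have $\Psi(x)=x-x_j$ and $|\Psi(x)|>2R_{j+1}$. The same holds with $j=0$ outside $\mathcal A_1$. In the region enclosed by $\mathcal A_N$, we have $\Psi(x)=x-x^*$. On $\mathcal A_j$, we have $\Psi(x)=x-x_{j-1}-\lambda^j\zeta_j\chi(|x-x_{j-1}|/R_j)$, so
\begin{equation}\label{eq:Psi}
 R_j/2\le|\Psi|\le3R_j,\qquad|D\Psi-I|\le C\delta/L,\qquad|D^2\Psi|\le C\delta/(LR_j).
\end{equation}
In particular, $\Psi$ vanishes only at $x^*$.

If $q$ is resolved at level $j$, all cutoffs with index above $j$ vanish near $q$. The description above then gives $|\Psi(q)|\ge R_{j+1}\ge\lambda^j$, which proves (a). For (b), note that $|q-x_{j+1}|\ge\lambda^j/L-\lambda^{j+1}>2\lambda^j/L^7=2R_{j+2}$. If also $|q-x_{j-1}|\le4R_{j+1}\le R_j$, the first $j$ cutoffs equal $1$ at $q$, which gives the formula in (b).

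\paragraph{Convexity of $\varphi$.}
Fix $y\ne0$, put $t=|y|$, and write a test vector as $w=\alpha\bar y+w'$ with $w'\perp y$. The Hessian form of $g(|\cdot|)$ is $g''(t)\alpha^2+g'(t)|w'|^2/t\ge0$. In the range $|\delta\log t|\le4$, it is at least $c_0\mathcal Q(w)$, where
\[
 \mathcal Q(w)=(\delta\alpha^2+|w'|^2)/t .
\]
Every bump is supported in this range, since $r^2(|s|+2)\le4$.

Write a bump as $b_\beta(y)=p(y)\vartheta(|y|)$, where $\vartheta$ is the radial cutoff. The factor $p$ is positively homogeneous of degree one, so
\[
 |p|\le r^2t,\quad|\nabla p|\le Cr,\quad|\bar y^\top\nabla p|\le r^2,\quad|\nabla^2p|\le C/t,\quad\nabla^2p\,\bar y=0 .
\]
Since $\delta\le r^2$, the radial factor satisfies $t|\vartheta'|+t^2|\vartheta''|\le C\delta/r^2$. The product rule gives
\begin{align*}
 |w^\top\nabla^2b_\beta\,w|
 &=\bigl|\vartheta\,w'^\top\nabla^2p\,w'+2\alpha\vartheta'\,w^\top\nabla p+p\,(\vartheta''\alpha^2+\vartheta'|w'|^2/t)\bigr|\\
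 &\le\frac Ct\Bigl(|w'|^2+\delta\alpha^2+\frac\delta r|\alpha||w'|\Bigr)\le C\mathcal Q(w),
\end{align*}
where the last step uses $\delta/r\le\sqrt\delta$. Also $|\nabla b_\beta|\le C$.

For each $r$, a bounded number of bumps have $y$ in their support, and there are at most $CL$ values of $r$. The sum in \eqref{eq:instance} therefore changes the gradient by at most $C/L$ and the Hessian form by at most $C\mathcal Q(w)/L$. Hence, for $y\ne0$ and each component $i$,
\begin{equation}\label{eq:phi}
 |\nabla\varphi_i|\le3,\qquad\nabla^2\varphi_i\succeq0,\qquad
 \nabla^2\varphi_i\succeq\frac{c_0\delta}{|y|}I\quad\text{if }\bigl|\delta\log|y|\bigr|\le4 .
\end{equation}

\paragraph{The operator $\wT$.}
The map $\wT$ is continuous and is smooth outside $x^*$. It satisfies $\wT x^*=x^*$, with $|x^*|\le2\lambda\le1/2$. By \eqref{eq:Psi} and \eqref{eq:phi}, every partial derivative of $\wT_i$ is within $3\gamma/100+C\delta/L$ of $\gamma/8$, and so lies in $[0,\gamma/4]$.

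Outside the annuli, $\Psi$ is locally a translation, so $\nabla^2\wT_i\succeq0$. On $\mathcal A_j$, we have $\lambda^N\le|\Psi|\le k$, so the last bound in \eqref{eq:phi} applies. The chain rule gives
\[
 \nabla^2\wT_i\succeq\frac\gamma{100}D\Psi^\top\nabla^2\varphi_i\,D\Psi-C|D^2\Psi|\,I
 \succeq\Bigl(c_0\gamma-\frac CL\Bigr)\frac\delta{R_j}I\succeq0 .
\]
Thus $\wT_i$ is convex on every line that avoids $x^*$, and by continuity it is convex on $\R^4$.

For large $|x|$, the function $\wT_i$ is a positively homogeneous function plus a constant. Its tangent planes therefore have bounded intercepts. The closure of the set of tangent planes is a compact family of affine functions with gradients in $[0,\gamma/4]^4$, and its maximum is $\wT_i$. This proves (c). \qed

\end{document}
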